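# The Worst-Case Critical Batch Size of Optimal Stepsize Descent for RKHS Weightings under the Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Stepsize Descent learns an RKHS weighting of functions by sampling a kernel direction and a batch, then minimizing the regularized batch risk exactly along that direction. We ask how large the batch must be, and answer for the square loss with bounded labels. Let θ ≤ κ < ∞ be the two constants of the model and λ the regularization parameter. In the worst case over instantiations and data, the batch size needed for stability is Θ(1 + κθ³/λ²). Above this order, we prove a dimension-free bound on the prediction error. Below it, we construct an instantiation on which the training error almost surely grows exponentially along a subsequence. For every batch size, this can happen while all batch objectives have condition number arbitrarily close to 1. Finally, we show that if the curvature is measured on a second, independent batch, then batches of size O(1 + θ²/λ) suffice. The averaged predictor then converges to the regularized optimum with mean squared error O(1/T).

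## 1. Introduction

Exact line search is usually regarded as the safe way to choose a stepsize. It has nothing to tune, and it never increases the objective. On large datasets it is tempting to run the search on a small batch, but each step then decreases a different function.

Dubé and Marchand (2023) use this method to learn RKHS weightings of functions. Their Algorithm 2, Optimal Stepsize Descent, comes with a warning that small batches can be overfitted, but with no guarantee. We ask what can go wrong, and at which batch size.

A natural guess is θ²/λ, which bounds the condition number of every batch objective up to an additive 1. One might expect larger batches to leave only a small bias and some noise. This guess is false: no batch size depending only on θ and λ prevents divergence. For the square loss, we prove that the worst-case threshold is, up to absolute constants and rounding,

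$$b_\star:=\frac{\kappa\,\theta^3}{\lambda^2}.\tag{1}$$

The cause is a feedback loop. Using one batch for both slope and curvature biases each step in proportion to the current residual. Nearly dependent search directions amplify this bias into a new residual. The constant κ limits the amplification, and $b_\star/b$ is the worst-case gain of the loop at batch size $b$.

Section 2 recalls the model, and Section 3 discusses earlier work. Section 4 defines the algorithm and studies one step. Section 5 states the stability theorem, the matching divergence theorem, and the guarantee for two independent batches. Their proofs are in the appendices.

## 2. Basic notions

### 2.1 RKHS weightings

An *instantiation* $(\mathcal W,K,p,\phi)$ consists of a parameter space, a kernel on it with RKHS $\mathcal H$, a distribution on it, and a base predictor $\phi:\mathcal W\times\mathcal X\to\mathbb R$. A weight function $\alpha\in\mathcal H$ defines the predictor

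$$\Lambda\alpha(x):=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]=\langle\alpha,\psi(x)\rangle_{\mathcal H},\qquad \psi(x):=\mathbb E_{w\sim p}[\phi(w,x)K(w,\cdot)].$$

The constants of the model are given by

$$\kappa^2:=\sup_x\mathbb E_{w\sim p}[K(w,w)\phi(w,x)^2],\qquad \theta:=\sup_x\|\psi(x)\|_{\mathcal H}.$$

Jensen's inequality gives θ ≤ κ.

### 2.2 Risks

Batches are drawn i.i.d. from a distribution $\mathcal D$. It may be the data generating distribution, or the uniform distribution on a training set $S$. We write $\|\cdot\|_{\mathcal D}$ for the norm of $L^2(\mathcal D)$ and $\hat{\mathbb E}$ for a batch average. The risk and the regularized optimum are

$$L_{\mathcal D}(\Lambda\alpha):=\tfrac12\mathbb E_{\mathcal D}(\Lambda\alpha(x)-y)^2,\qquad \alpha^\star:=\operatorname*{argmin}_{\alpha\in\mathcal H}\ L_{\mathcal D}(\Lambda\alpha)+\tfrac\lambda2\|\alpha\|^2_{\mathcal H}.$$

## 3. Previous work

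Dubé and Marchand (2023) prove convergence for their projected stochastic functional gradient descent, whose stepsizes are prescribed. We know of no analysis of their Algorithm 2. The model is pursued by Dubé, Marchand and LeBlanc (2026), whose text we could not consult.

Exact line search along random directions is well understood for a fixed objective (Leventhal and Lewis, 2010; Stich et al., 2013; Gower and Richtárik, 2015), also in Hilbert spaces (Griebel and Oswald, 2018). For a fixed quadratic, all steps are orthogonal projections for one inner product, so divergence is impossible. With batches, the inner product changes at every step.

Correlation between a stepsize and a stochastic gradient is a known source of bias. Chung et al. (2017) show that stochastic Newton can converge to the wrong least squares solution. Orvieto et al. (2022) show the same for Polyak stepsizes. Both methods remain stable in the strongly convex settings studied there. Reddi et al. (2018) give a related failure of Adam, which Zhou et al. (2019) address by decorrelation. Our contribution is to show when this bias makes exact line search unstable, with matching bounds.

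Our covariance calculations follow the operator method of Bach and Moulines (2013). The divergence proof combines two classical tools, separation of time scales and drift inequalities.

## 4. Optimal Stepsize Descent

### 4.1 Algorithm definition

Start from $\alpha_0=0$. At iteration $t$, independently draw $w_t\sim p$ and a batch of $b$ examples. With $K_t:=K(w_t,\cdot)$, set

$$\eta_t=-\frac{\lambda\alpha_{t-1}(w_t)+\hat{\mathbb E}[\Lambda K_t(x)(\Lambda\alpha_{t-1}(x)-y)]}{\lambda K(w_t,w_t)+\hat{\mathbb E}[\Lambda K_t(x)^2]},\qquad \alpha_t=(1-\mu)(\alpha_{t-1}+\eta_tK_t).\tag{2}$$

The step $\eta_t$ minimizes the regularized batch risk along $K_t$.

Our main case is μ = 0. We allow a shrinkage $\mu\in[0,1)$ because Dubé and Marchand multiply α by $1-\lambda$ before each search in their Equation (44), but omit this factor from the update in their pseudocode. The values μ = 0 and μ = λ give the two consistent readings.

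### 4.2 Assumptions

**Assumption 1 (A1).** The space $\mathcal H$ is separable, $K$ and $\phi$ are measurable, $K(w,w)>0$ for all $w$, and κ < ∞.

**Assumption 2 (A2).** The loss is the square loss, the labels lie in $[-1,1]$, and λ > 0.

Replacing $K$ by $K/\lambda$ and λ by 1 changes neither the objective nor the search lines. It divides θ and κ by $\sqrt\lambda$, and so preserves $b_\star$. **We take λ = 1 in all lemmas and proofs.**

### 4.3 Geometry of a step

View Λ as an operator from $\mathcal H$ to $L^2(\mathcal D)$. The regularized risk has Hessian $A:=I+\Lambda^*\Lambda$. Write $\langle f,g\rangle_A:=\langle Af,g\rangle_{\mathcal H}$. Comparing the objective at 0 and at $\alpha^\star$ gives $\|\alpha^\star\|_A\le1$. Define

$$k_w:=\frac{K(w,\cdot)}{\sqrt{K(w,w)}},\qquad \varphi_w:=\Lambda k_w,\qquad q_w:=1+\mathbb E_{\mathcal D}\varphi_w^2,\qquad d_w:=\frac{k_w}{\sqrt{q_w}}.$$

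Then $|\varphi_w|\le\theta$ and $\|d_w\|_A=1$. The line search changes the error $e=\alpha-\alpha^\star$ into

$$e-\big(\omega\langle e,d_w\rangle_A+\zeta\big)d_w,\tag{3}$$

where

$$\hat q:=1+\hat{\mathbb E}\varphi_w^2,\qquad \omega:=\frac{q_w}{\hat q},\qquad \zeta:=\frac{\sqrt{q_w}}{\hat q}\,(\hat{\mathbb E}-\mathbb E_{\mathcal D})[\varphi_w(\Lambda\alpha-y)].$$

An exact search under $\mathcal D$ would have ω = 1 and ζ = 0. On average it would decrease $\|e\|_A^2$ by

$$\mathcal E(e):=\mathbb E_{w\sim p}\langle e,d_w\rangle_A^2.$$

In general, $\mathcal E(e)$ does not control $\|e\|_A$. It does control the predictions, because the same distribution $p$ defines the model and generates the directions.

**Lemma 1** *Assume A1, and let $\Gamma:=\kappa^2(1+\theta^2)$. There is an operator $J:L^2(p)\to L^2(\mathcal D)$, with squared Hilbert–Schmidt norm at most Γ, which maps the function $w\mapsto\langle e,d_w\rangle_A$ to $\Lambda e$ for every $e\in\mathcal H$. Moreover, for all $e$ and $x$,*

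$$\|\Lambda e\|_{\mathcal D}^2\le\Gamma\,\mathcal E(e),\qquad \Lambda e(x)^2\le(1+\theta/2)^2\,\Gamma\,\mathcal E(e).$$

**Proof** By the reproducing property,

$$\Lambda Ae(x)=\mathbb E_w\Big[\langle e,d_w\rangle_A\sqrt{q_wK(w,w)}\,\phi(w,x)\Big].$$

For each $x$, the kernel of this integral operator has squared $L^2(p)$ norm at most Γ. Since $\Lambda A=(I+\Lambda\Lambda^*)\Lambda$, composing with the contraction $(I+\Lambda\Lambda^*)^{-1}$ gives $J$ and the first inequality. For the second, write

$$\Lambda e(x)=\Lambda Ae(x)-\big\langle\psi(x),\Lambda^*(I+\Lambda\Lambda^*)^{-1}\Lambda Ae\big\rangle_{\mathcal H},$$

and use $\|\Lambda^*(I+\Lambda\Lambda^*)^{-1}\|\le1/2$. ∎

### 4.4 Bias and variance of a step

**Lemma 2** *Suppose that $\|\psi(x)\|\le\theta$ for all $x$ and that $b\ge10\theta^2$. Fix α and $w$, and let*

$$\varepsilon:=\frac{\theta^4}{b(1+\theta^2)},\qquad \tau(\alpha):=\frac{18\theta^2}{b}L_{\mathcal D}(\Lambda\alpha).$$

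*Then, over the choice of the batch,*

$$\mathbb E(\omega-1)^2\le9\varepsilon,\qquad \mathbb E\zeta^2\le\tau(\alpha),\qquad (\mathbb E\zeta)^2\le\varepsilon\,\tau(\alpha).$$

**Proof** Write $q=q_w$ and $a=\varphi_w^2$. We first show that every centered $f\in L^2(\mathcal D)$ satisfies

$$\mathbb E\frac{(\hat{\mathbb E}f)^2}{\hat q^2}\le\frac{9\,\mathbb Ef^2}{bq^2}.\tag{4}$$

Let $Z:=\mathbb E\exp(-a/b)$. Since $a/b\le0.1$, we have $\exp(-0.1)\le Z\le\exp(-0.95(q-1)/b)$. Centering and Cauchy–Schwarz give

$$\big(\mathbb E[f\exp(-a/b)]\big)^2\le\frac{\mathbb Ef^2\,\mathbb Ea^2}{b^2}\le\frac{0.1(q-1)\,\mathbb Ef^2}{b}.$$

Expanding the square into diagonal and off-diagonal terms, we get

$$\mathbb E\big[(\hat{\mathbb E}f)^2\exp(-\hat q)\big]\le\frac{\mathbb Ef^2}{b}\big(1+0.1(q-1)\big)\exp(-1)\,Z^{b-2}\le\frac{\mathbb Ef^2}{b}\exp(0.05-0.85q).$$

Because $\hat q\ge1$, we have $\hat q^{-2}\le4q^{-2}+\exp(q/2-\hat q)$. Also $\exp(0.05-0.35q)\le5q^{-2}$. This proves (4).

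Next,

$$\frac{\operatorname{Var}\hat q}{q^2}\le\frac{\theta^2(q-1)}{bq^2}\le\varepsilon.$$

The first two claims follow by applying (4) to the centered versions of $a$ and of $\varphi_w(\Lambda\alpha-y)$. Finally, $\mathbb E[\zeta\hat q]=0$, so $\mathbb E\zeta=\mathbb E[\zeta(1-\hat q/q)]$. Cauchy–Schwarz gives the third claim. ∎

## 5. Theoretical guarantees

### 5.1 Stability above the threshold

**Theorem 3** *Assume A1, A2 and $b\ge128\,b_\star$. For every $\mu\in[0,1)$ and $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\Lambda\alpha_t-\Lambda\alpha^\star\|_{\mathcal D}^2\le\frac{8\kappa^2(\lambda+\theta^2)}{\lambda^2}\Big(\frac1T+\mu\Big)+232\,\frac{b_\star}{b}\,L_{\mathcal D}(\Lambda\alpha^\star).$$

*The same bound, multiplied by $(1+\theta/(2\sqrt\lambda))^2$, holds for the squared error at any fixed $x\in\mathcal X$.*

By convexity, these bounds also apply to the averaged iterate. The pointwise version covers test points when the batches come from a training set.

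### 5.2 Divergence below the threshold

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let λ > 0 and $0<\theta_0\le\kappa_0$, and let $b$ be an integer with*

$$1\le b\le c\,\kappa_0\theta_0^3/\lambda^2.$$

*Then there are an instantiation satisfying A1 with $\theta\le\theta_0$ and $\kappa\le\kappa_0$, a finite list of training instances, and $\mu_0>0$, such that for every labelling by ±1 and every $\mu\in[0,\mu_0]$,*

$$\limsup_{t\to\infty}\frac1t\log L_S(\Lambda\alpha_t)>0\qquad\text{almost surely.}$$

*The base predictors are decision stumps, $\mathcal H$ has dimension 4, and $\mu_0$ depends only on $b$ and $\theta_0^2/\lambda$.*

The theorem always covers μ = 0. It covers μ = λ when λ is small enough, the ratios $\theta_0^2/\lambda$ and $\kappa_0^2/\lambda$ being fixed.

Call the algorithm *stable* if the time averages of its expected risk are bounded.

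**Corollary 5** *Assume A1, A2 and μ = 0.*

1. *Let $b_0$ be the least positive integer such that every $b\ge b_0$ is stable, for all data and all instantiations with $\theta\le\theta_0$ and $\kappa\le\kappa_0$, where $\theta_0\le\kappa_0$. Then $b_0=\Theta(1+\kappa_0\theta_0^3/\lambda^2)$, with absolute constants.*
2. *For every $b$ and every δ > 0, there is a problem on which the algorithm diverges as in Theorem 4, although every batch objective has condition number at most $1+\delta$.*

**Proof** Stability implies $\mathbb EL_S(\Lambda\alpha_t)=O(t)$. By Markov's inequality and Borel–Cantelli, this excludes the conclusion of Theorem 4. Together with Theorem 3, this gives the first claim. For the second, take $\theta_0^2=\delta\lambda$ and $\kappa_0$ large. Every batch Hessian has its spectrum in $[\lambda,\lambda+\theta^2]$. ∎

### 5.3 Comparison with two independent batches

The *split-batch* algorithm computes the numerator and the denominator of (2) on two independent batches of size $b$.

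**Theorem 6** *Assume A1, A2, μ = 0 and $b\ge36\,\theta^2/\lambda$. The average $\bar\alpha_T:=\frac1T\sum_{t=0}^{T-1}\alpha_t$ of the split-batch iterates satisfies*

$$\mathbb E\|\Lambda\bar\alpha_T-\Lambda\alpha^\star\|_{\mathcal D}^2\le\frac{9\kappa^2(\lambda+\theta^2)}{\lambda^2\,T}.$$

The batch size no longer depends on κ, and the error tends to zero. For example, fix θ and κ and take λ of order $m^{-1/2}$ for $m$ examples, as in Theorem 11 of Dubé and Marchand. The threshold (1) is then of order $m$, while split batches of order $\sqrt m$ suffice.

## 6. Future and limitations

**Particular instantiations.** The threshold is a worst case. We do not show that the two Gaussian instantiations of Dubé and Marchand diverge. Our constant $c$ is small, and the divergence we construct may be slow.

**Rates.** The matching bounds concern the batch size for (2). We do not claim that the error bounds, or the batch size in Theorem 6, are optimal.

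**Other losses.** The proofs use the square loss. Other convex losses require a separate analysis.

## 7. Conclusion

Under the square loss, Optimal Stepsize Descent has a worst-case critical batch size of order $1+\kappa\theta^3/\lambda^2$. Good conditioning alone does not make it stable. Measuring slope and curvature on independent batches removes the dependence of the batch size on κ, and gives convergence of the averaged predictor.

## Appendix A. Proofs of the guarantees

In this appendix, tensor products and operator inequalities refer to $\langle\cdot,\cdot\rangle_A$. Write

$$e_t:=\alpha_t-\alpha^\star,\qquad d_t:=d_{w_t},\qquad \Pi_t:=I-d_t\otimes d_t,\qquad M:=\mathbb E[d_w\otimes d_w].$$

Each iterate is bounded, so all expectations below are finite. Since $\Lambda g(x)=\langle g,A^{-1}\psi(x)\rangle_A$ and $\|A^{-1}\psi(x)\|_A\le\theta$, a covariance bound $\preceq sI$ gives a second moment of at most $s\theta^2$ for the prediction at any $x$.

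### Proof of Theorem 3

Let $\delta:=\kappa\theta^3/b\le1/128$. We have $b\ge\max(1,128\theta^4)\ge10\theta^2$, so Lemma 2 applies. Also ε ≤ δ.

Let $\bar\zeta_t$ be the mean of $\zeta_t$ given the past and $w_t$. Define

$$\beta_t:=(\omega_t-1)\langle e_{t-1},d_t\rangle_A+\bar\zeta_t,\qquad \nu_t:=\zeta_t-\bar\zeta_t.$$

By (3), $e_t=f_t+g_t$, where $f_0=-\alpha^\star$, $g_0=0$ and

$$f_t=(1-\mu)(\Pi_tf_{t-1}-\beta_td_t)-\mu\alpha^\star,\qquad g_t=(1-\mu)(\Pi_tg_{t-1}-\nu_td_t).$$

With sums over $0\le t<T$, set

$$X_f:=\sum_t\mathbb E\,\mathcal E(f_t),\qquad X_g:=\sum_t\mathbb E\,\mathcal E(g_t),\qquad \Sigma:=\sum_t\mathbb E\,\tau(\alpha_t).$$

**Energy.** Orthogonality, convexity and $\|\alpha^\star\|_A\le1$ give

$$\begin{aligned}
\|f_t\|_A^2&\le\|f_{t-1}\|_A^2-\langle f_{t-1},d_t\rangle_A^2+\beta_t^2+\mu,\\
\|g_t\|_A^2&\le\|g_{t-1}\|_A^2-\langle g_{t-1},d_t\rangle_A^2+\nu_t^2.
\end{aligned}$$

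By Lemma 2,

$$\mathbb E\nu_t^2\le\mathbb E\tau(\alpha_{t-1}),\qquad \mathbb E\beta_t^2\le18\varepsilon\,\mathbb E\mathcal E(e_{t-1})+2\varepsilon\,\mathbb E\tau(\alpha_{t-1}).$$

Summing yields $X_g\le\Sigma$ and $X_f\le1+\mu T+36\varepsilon(X_f+X_g)+2\varepsilon\Sigma$. As $36\varepsilon\le1/2$,

$$X_f\le2(1+\mu T)+76\varepsilon\Sigma.\tag{5}$$

**Noise.** The map $\mathcal T(C):=\mathbb E[\Pi_1C\Pi_1]$ preserves order, and $M=I-\mathcal T(I)$. Therefore

$$\sum_{j<n}\mathcal T^j(M)=I-\mathcal T^n(I)\preceq I.$$

Since $\nu_t$ is centered given the past and $w_t$, the operators $C_t:=\mathbb E[g_t\otimes g_t]$ satisfy

$$C_t\preceq\mathcal T(C_{t-1})+\mathbb E\tau(\alpha_{t-1})\,M.$$

Unrolling gives $\sum_tC_t\preceq\Sigma I$. Hence $\sum_t\mathbb E\,\Lambda g_t(x)^2\le\theta^2\Sigma$ for every $x$.

**Feedback.** Let $Y:=2\Gamma X_f+2\theta^2\Sigma$. By Lemma 1,

$$\sum_t\mathbb E\|\Lambda e_t\|_{\mathcal D}^2\le Y,\qquad \sum_t\mathbb E\,\Lambda e_t(x)^2\le(1+\theta/2)^2Y.$$

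Write $L^\star:=L_{\mathcal D}(\Lambda\alpha^\star)$. From $L_{\mathcal D}(\Lambda\alpha_t)\le2L^\star+\|\Lambda e_t\|_{\mathcal D}^2$, we get $\Sigma\le18\theta^2(2TL^\star+Y)/b$. Using (5) and $\Gamma\varepsilon=\kappa^2\theta^4/b$,

$$Y\le4\Gamma(1+\mu T)+(2736\delta^2+36\delta)(2TL^\star+Y).$$

Since $2736\delta^2+36\delta\le58\delta<1/2$, we conclude that $Y\le8\Gamma(1+\mu T)+232\delta TL^\star$. ∎

### Proof of Theorem 6

Equation (3) still holds, with $\hat q$ computed on the second batch. Now $\zeta_t$ is centered given the past, $w_t$ and $\omega_t$. Lemma 2 and Jensen's inequality give, for each $w$,

$$\mathbb E(\omega-1)^2\le\tfrac14,\qquad 1\le\mathbb E\omega\le\tfrac32,\qquad \mathbb E\omega^2\le\tfrac94.$$

We show by induction that $\mathbb E[e_t\otimes e_t]\preceq I$. This is true at $t=0$. If it holds at $t-1$, then every fixed example satisfies

$$\mathbb E(\Lambda\alpha_{t-1}(x)-y)^2\le(1+2\theta)^2\le5(1+\theta^2).$$

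Consequently,

$$\mathbb E[\zeta_t^2\mid w_t=w]\le\frac94\cdot\frac{q_w-1}{b\,q_w}\cdot5(1+\theta^2)\le\frac{45\theta^2}{4b}\le\frac12.$$

This closes the induction, because

$$\mathbb E[e_t\otimes e_t]\preceq\mathbb E(I-\omega_td_t\otimes d_t)^2+\tfrac12M\preceq I-\tfrac34M+\tfrac12M\preceq I.$$

Let $P:=\mathbb E[\omega\,d_w\otimes d_w]$, so that $M\preceq P\preceq\frac32I$. Then $e_t=(I-P)e_{t-1}+\xi_t$, where the $\xi_t$ are martingale differences with

$$\mathbb E[\xi_t\otimes\xi_t]\preceq\mathbb E[(e_t-e_{t-1})\otimes(e_t-e_{t-1})]\preceq\big(\tfrac94+\tfrac12\big)M\preceq3P.$$

The operators $S_n:=\sum_{j<n}(I-P)^j$ satisfy $\|S_n\|\le n$ and $\|PS_n\|\le3/2$. Moreover,

$$\sum_{t<T}e_t=S_Te_0+\sum_{t=1}^{T-1}S_{T-t}\xi_t.$$

Since $\mathcal E(e)\le\|P^{1/2}e\|_A^2$, Lemma 1 gives $\Lambda=J'P^{1/2}$ with $\|J'\|_{\rm HS}^2\le\Gamma$. Thus

$$\|\Lambda S_Te_0\|_{\mathcal D}^2\le\tfrac32\Gamma T,\qquad \mathbb E\|\Lambda S_n\xi_t\|_{\mathcal D}^2\le3\Gamma\|PS_n\|^2\le\tfrac{27}4\Gamma.$$

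The cross terms have mean zero. Summing and dividing by $T^2$ gives at most $9\Gamma/T$. ∎

## Appendix B. Proof of Theorem 4

We use five directions in $\mathbb R^4$ that almost lie in a hyperplane. The three coordinates in the hyperplane move quickly and contract. The fourth moves slowly, and the bias pushes it away from zero.

### B.1 The instantiation

Let ϑ be the largest element of $(0,1]\cup\mathbb N$ not exceeding $\min(\theta_0,b^{1/4})/40$. It is at least half this bound. Let $n:=\max(1,\vartheta)$.

There are $4n^2$ training instances, each described by a pair $(v,v')$. Two have $v=2\vartheta$, and the others have $v=\vartheta/n$. In each of these two groups, half have $v'=\vartheta$ and half have $v'=-\vartheta$. Then

$$\mathbb Ev^2\le3,\qquad \operatorname{Var}(v^2)\ge2\vartheta^4/n^2.$$

Let $a:=\hat{\mathbb E}v^2$, and define the harmonic means $H_s:=1/\mathbb E[(s+a)^{-1}]$. By Jensen's inequality, $s\le H_s\le s+3$. The bias enters through the gap $G:=H_2-H_1-1$, which would vanish if $a$ were deterministic.

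**Lemma 7** *We have $G\ge\vartheta^4/(450n^2b)$.*

**Proof** Let $\bar a:=\mathbb Ea$, $V:=\operatorname{Var}a$ and $s\in[1,2]$. We have $\mathbb E(a-\bar a)^3\le4\vartheta^2V/b\le V$, so $\mathbb E[(a-\bar a)^2(s+a)]\le6V$. By Cauchy–Schwarz,

$$-\operatorname{Cov}\Big(a,\frac1{s+a}\Big)=\frac1{s+\bar a}\,\mathbb E\frac{(a-\bar a)^2}{s+a}\ge\frac V{30}.$$

Hence $\operatorname{Var}((s+a)^{-1})\ge V/900$. Now integrate $\frac{d}{ds}H_s=1+H_s^2\operatorname{Var}((s+a)^{-1})$ over $[1,2]$, and use $V\ge2\vartheta^4/(n^2b)$. ∎

Define vectors $u_j\in\mathbb R^3$ and numbers $c_j>0$ as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $u_j$ | $(1,0,0)$ | $(-1,1,0)$ | $(0,-1,0)$ | $(0,0,1)$ | $(0,0,-1)$ |
| $c_j$ | $H_2-1$ | $H_2$ | $1$ | $n$ | $n$ |

Set

$$R:=\frac{c_1^2}{H_1}+c_2+1+\frac{2n^2}{1+\vartheta^2}\le24,\qquad \Omega:=\frac{H_1(R+5)}G,\qquad \Delta:=\frac\Omega{1+5\vartheta^2}.$$

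Lemma 7 gives $\Delta=O(b/\vartheta^4)$, with an absolute constant. For each instance, let

$$g:=(v,0,v'),\qquad r:=\Delta(v-5\vartheta^2/v).$$

Note that $0<|r|\le5\Delta\vartheta n$. For a small $h>0$, to be fixed later, put

$$\tilde u_j:=(u_j,\sqrt h\,c_j),\qquad \psi:=(g,\sqrt h\,r).$$

The $\tilde u_j$ span $\mathbb R^4$ and are pairwise non-parallel. Furthermore,

$$\psi=v\,\tilde u_1+\frac{v'}2(\tilde u_4-\tilde u_5)+\frac{r-vc_1}{2n}(\tilde u_4+\tilde u_5).$$

These coefficients are $O(b/\vartheta^3)$. Thus there is a common $Q=O(b/\vartheta^3)$ such that each ψ equals $\frac Q5\sum_jx_j\tilde u_j$ for some $x\in[-1,1]^5$. These vectors $x$ form the instance space.

Take $p$ uniform on $\mathcal W=\{1,\dots,5\}\times[-1,1]$, and let

$$\phi((j,s),x):=\operatorname{sign}(x_j-s),\qquad K((i,s),(j,s')):=Q^2\langle\tilde u_i,\tilde u_j\rangle.$$

Then $\mathcal H\cong\mathbb R^4$. Since $\mathbb E_s\operatorname{sign}(x_j-s)=x_j$, the feature map is the prescribed ψ. For small $h$,

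$$\theta^2\le6\vartheta^2\le\theta_0^2,\qquad \kappa\le2Q=O\big(\max(b/\theta_0^3,\,b^{1/4})\big).$$

As $b\le c\kappa_0\theta_0^3\le c\kappa_0^4$, a small absolute constant $c$ ensures $\kappa\le\kappa_0$.

### B.2 The recursion with zero labels

From now on, $C$ denotes constants that may depend on $b$ and ϑ, but not on $h$. In this subsection, the labels and μ are zero.

Write $\alpha=(F,z/\sqrt h)$ with $F\in\mathbb R^3$. A *draw* is an index $j$ together with a batch. There are finitely many draws, and their probabilities do not depend on $h$. A draw maps the state $(F,z)$ to

$$F'=F+\eta u_j,\qquad z'=z+hc_j\eta,$$

where

$$\eta=-\frac{\langle F,u_j\rangle+c_jz+\hat{\mathbb E}\big[(\langle g,u_j\rangle+hc_jr)(\langle g,F\rangle+rz)\big]}{\|u_j\|^2+hc_j^2+\hat{\mathbb E}(\langle g,u_j\rangle+hc_jr)^2}.\tag{6}$$

This is a linear form in $(F,z)$. Its coefficients are within $Ch$ of their values at $h=0$. We use the norms given by

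$$|F|^2:=(1+\mathbb Ev^2)F_1^2+F_2^2+(1+\vartheta^2)F_3^2,\qquad \|(F,z)\|:=|F|+|z|.$$

For a nonzero state, let $\rho:=h|F|/|z|\in[0,\infty]$.

**Lemma 8** *The following hold for all sufficiently small $h$.*

1. *$|z'-z|\le Ch\|(F,z)\|$ and $|\mathbb Ez'-(1+h)z|\le Ch^2\|(F,z)\|$.*
2. *$\mathbb E|F'|^2\le0.95|F|^2+Cz^2$.*
3. *If $(F,z)$ is the output of a step, then $h^2\|(F,z)\|/C\le\|(F',z')\|\le C\|(F,z)\|$.*

*Moreover, for each $\rho_0>0$ there is an integer $t_0$ such that, for all sufficiently small $h$:*

4. *From any state with $\rho>\rho_0$, some sequence of $t_0$ draws reaches a state with $\rho\le\rho_0/2$.*

**Proof** *Part 1.* The first bound follows from (6). Let $\bar\eta_j$ be the batch expectation of (6) at $h=0$. The terms linear in $v'$ have mean zero, because the denominators do not depend on the signs of $v'$. With $\tilde F:=F_1+\Delta z$, we find

$$\begin{aligned}
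\bar\eta_1&=-\tilde F+(\Omega-c_1)z/H_1,\\
H_2\bar\eta_2&=(H_2-1)\tilde F-F_2-(\Omega+c_2)z,\\
\bar\eta_3&=F_2-z,\\
\bar\eta_4+\bar\eta_5&=-2nz/(1+\vartheta^2).
\end{aligned}$$

The weights $c_j$ cancel $\tilde F$ and $F_2$, leaving

$$\sum_jc_j\bar\eta_j=\Big(\frac{\Omega G}{H_1}-R\Big)z=5z.$$

Since $j$ is uniform, this proves the second bound.

*Part 2.* At $h=z=0$, the recursion is the line search in $\mathbb R^3$ with feature map $g$, and $|\cdot|$ is its $A$-norm. We have $\|g\|^2\le5\vartheta^2\le b/320$. So Lemma 2 applies, with $\varepsilon\le1/320$ and $\tau\le9|F|^2/320$. The vectors $u_1,u_3,u_4$ form an $A$-orthogonal basis, so $\mathcal E(F)\ge|F|^2/5$. By (3),

$$\mathbb E|F'|^2\le|F|^2-(1-18\varepsilon)\mathcal E(F)+2\tau\le0.9|F|^2.$$

Restoring $h$ and $z$ changes $F'$ by at most $C(h|F|+|z|)$. Young's inequality gives the claim.

*Part 3.* The upper bound follows from (6). Let ℓ be the linear form in the numerator of (6) for the preceding draw, whose index was $j$. That search was exact, so $\ell(F,z)=0$. If the next index is $i$, then

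$$\ell(F',z')=\eta\,\ell(u_i,hc_i).$$

The last factor is a quadratic polynomial in $h$ with leading coefficient $c_ic_j\hat{\mathbb E}r^2>0$. Its absolute value is therefore at least $h^2/C$ for small $h$. Hence $|\eta|\le Ch^{-2}\|(F',z')\|$, which gives the lower bound.

*Part 4.* For each set $I$ such that $(u_j)_{j\in I}$ is a basis, write $-F=\sum_{j\in I}\beta_ju_j$ and let $\sigma_I(F):=\sum_{j\in I}c_j\beta_j$.

If $F\ne0$, these numbers are not all equal. When $F_3\ne0$, exchanging the indices 4 and 5 changes the value. When $F_3=0$, the three expansions over pairs from $u_1,u_2,u_3$ cannot all coincide. They differ by multiples of $(1,1,1)$, and $c_1+c_2+c_3>0$. By compactness, there is γ > 0 such that, for every $F$, two of the $\sigma_I(F)$ differ by at least $\gamma|F|$.

Fix one batch and cycle through $I$. At $h=z=0$, this is the Gauss–Seidel method for a positive definite quadratic. Its iterates $F^{(t)}$ tend to zero, and the accumulated sum of the $c_j\eta$ equals $\sigma_I(F-F^{(t)})$. Choose $t_0$ so that, for all $I$ and $F$,

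$$|F^{(t_0)}|\le\gamma\rho_0|F|/16,\qquad |\sigma_I(F^{(t_0)})|\le\gamma|F|/8.$$

Now let $h>0$ and $|z|<h|F|/\rho_0$. Each of these $t_0$ steps changes by $O(h|F|)$. For small $h$, the final state therefore satisfies

$$|F^{(t_0)}|\le\gamma\rho_0|F|/8,\qquad |z^{(t_0)}-z-h\sigma_I(F)|\le h\gamma|F|/4.$$

For some $I$, we have $|z+h\sigma_I(F)|\ge h\gamma|F|/2$. This choice ends with $\rho\le\rho_0/2$. ∎

**Lemma 9** *Let $h$ be sufficiently small. Almost surely on the event that the state is nonzero after the first step, the zero-label recursion satisfies*

$$\liminf_{t\to\infty}\tfrac1t\log\|\alpha_t\|_{\mathcal H}\ge h/2.$$

**Proof** By Part 3 of Lemma 8, the state remains nonzero. By Part 1, when $z\neq0$,

$$|z'/z-1|\le C(h+\rho),\qquad |\mathbb E[z'/z]-1-h|\le Ch(h+\rho).\tag{7}$$

Fix $\rho_0<1$, independent of $h$, so that $|z'/z-1|\le0.01$ whenever $\rho\le\rho_0$ and $h$ is small. Define

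$$U:=\min(\rho,\rho_0)^2,\qquad N:=\max(|z|,h|F|).$$

If $\rho\le\rho_0$, Part 2 gives $\mathbb EU'\le0.97U+Ch^2$. Otherwise $U'\le U$. In all cases, $\mathbb EU'\le U+Ch^2$.

If $\rho>\rho_0$, then $U$ has its largest possible value. By Part 4, it falls by a factor of at least 4 after $t_0$ steps, with probability bounded below independently of $h$. Combining the two cases gives $c'>0$, independent of $h$, with

$$\mathbb E[U_{t+t_0}\mid\mathcal F_t]\le(1-c')U_t+Ch^2,$$

where $\mathcal F_t$ is generated by the first $t$ draws. Apply the strong law for bounded martingale differences on each residue class modulo $t_0$. We obtain

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TU_t\le Ch^2\qquad\text{almost surely.}\tag{8}$$

Next, we claim that

$$\mathbb E\log(N'/N)\ge h-Ch^2-C\log(1/h)\,U.\tag{9}$$

If $\rho\le\rho_0$, then $N=|z|$ and $N'\ge|z'|$. In this case, (9) follows from (7) and the inequality $\log(1+s)\ge s-s^2$ for $|s|\le0.01$. In all cases, Part 3 gives $|\log(N'/N)|\le C\log(1/h)$. This proves (9) when $\rho>\rho_0$, since then $U=\rho_0^2$.

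The increments of $\log N_t$ are bounded. The strong law, (8) and (9) now give

$$\liminf_{t\to\infty}\tfrac1t\log N_t\ge h-Ch^2\log(1/h)\ge h/2.$$

For fixed $h$, the norm $N$ is equivalent to that of $\mathcal H$. ∎

### B.3 Restoring the labels

Fix $h$ as in Lemma 9, and let $\mu_0:=h/8$. Take any labels in $\{-1,1\}$ and any $\mu\le\mu_0$. Let $\pi(\alpha)$ be the probability that the run started at α grows subexponentially, meaning that $\limsup\frac1t\log\|\alpha_t\|_{\mathcal H}\le0$. We show that $\pi(0)=0$.

Run the algorithm from two distinct points α and α′ with the same draws. The difference of the runs is $(1-\mu)^t$ times a zero-label run. It can vanish at the first step only if it is parallel to the chosen direction, which has probability at most 1/5. Otherwise it almost surely grows exponentially, by Lemma 9. Therefore

$$\pi(\alpha)+\pi(\alpha')\le6/5,$$

and at most one point has π > 3/5.

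Suppose that $\pi(0)>0$. By Lévy's zero–one law, $\pi(\alpha_t)\to1$ with positive probability. So the exceptional point $\alpha^\circ$ exists, and $\pi(\alpha^\circ)=1$. This value is an average over the finitely many successors of $\alpha^\circ$. Each successor thus has π = 1, and so equals $\alpha^\circ$.

It follows that every step η at $\alpha^\circ$ is zero. This is immediate if μ = 0. If μ > 0, then $\alpha^\circ$ is parallel to every $\tilde u_j$, so it is zero, and again every step vanishes. Taking a batch made of $b$ copies of one example gives

$$\alpha^\circ=(y-\Lambda\alpha^\circ(x))\,\psi(x)\qquad\text{for every }(x,y)\in S.$$

The $\psi(x)$ are nonzero and not all parallel. Hence $\alpha^\circ=0$ and $y=0$, a contradiction. Thus $\pi(0)=0$.

It remains to pass from the norm to the risk. Let $\alpha^+:=\alpha_t/(1-\mu)$ be the result of the line search. The search leaves unchanged the component of $\alpha_{t-1}$ that is $\mathcal H$-orthogonal to $k_{w_t}$. It also enforces

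$$\langle\alpha^+,k_{w_t}\rangle_{\mathcal H}=-\hat{\mathbb E}[\varphi_{w_t}(\Lambda\alpha^+-y)].$$

Since $S$ is finite, this implies

$$\|\alpha_t\|_{\mathcal H}^2\le\|\alpha_{t-1}\|_{\mathcal H}^2+C\big(1+L_S(\Lambda\alpha_t)\big).$$

Subexponential growth of the risk would force subexponential growth of the norm, which has probability zero. ∎

## References

- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*, 2013.
- J. Chung, M. Chung, J. T. Slagel and L. Tenorio. Stochastic Newton and quasi-Newton methods for large linear least-squares problems. arXiv:1702.07367, 2017.
- G. Dubé and M. Marchand. RKHS weightings of functions. Preprint, 2023.
- G. Dubé, M. Marchand and F. LeBlanc. Using RKHS weight functions in random feature models. *TMLR*, 2026.
- R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.
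- M. Griebel and P. Oswald. Stochastic subspace correction in Hilbert space. *Constr. Approx.*, 2018.
- D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 2010.
- A. Orvieto, S. Lacoste-Julien and N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. *NeurIPS*, 2022.
- S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- S. U. Stich, C. L. Müller and B. Gärtner. Optimization of convex functions with random pursuit. *SIAM J. Optim.*, 2013.
- Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang and Y. Yu. AdaShift: decorrelation and convergence of adaptive learning rate methods. *ICLR*, 2019.
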